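# FEATURE LEARNING AND EXPONENTIAL DEPTH SEPARATION FOR BATCH-NORMALIZED THREE-LAYER RELU NETWORKS WITH A WIDE FIRST LAYER, TRAINED BY LARGE-BATCH SGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove that Batch Norm lets ordinary SGD learn nonlinear features in one step and then keep them. The network has three layers, random Batch Norm shifts, and a first hidden layer polynomially wider than the second. All parameters are trained together with one width-independent learning rate, on fresh minibatches of polynomial size, differentiating through the minibatch statistics. If the standardized features produced by the first step are nondegenerate, bounded, and have margin $\gamma$, the average test error over $t$ steps is $O(1/(\gamma^2t))$. We give distributions in dimension $d$ on which this is a polynomial guarantee, while every two-layer network and every fixed kernel needs norm $e^{\Omega(d)}$ to reach small logistic risk. That example starts the middle layer at or near zero. A radial example allows the standard initialization scale and forces two-layer norm $e^{d^{\Omega(1)}}$. Finally, on the first example with the middle layer started at zero, removing Batch Norm leaves the network near chance for an arbitrarily large polynomial number of steps at every learning rate.

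## 1 INTRODUCTION

Batch normalization (BN) (Ioffe & Szegedy, 2015) lets networks train at learning rates that would otherwise destroy them. Experiments attribute much of its benefit in test error to these large rates (Bjorck et al., 2018). It is less clear what a normalized network learns at such rates, and why this should generalize.

Our starting point is *Test error guarantees for batch-normalized shallow ReLU networks trained with gradient descent*, cited below as [TEG]. That paper bounds the test error of two-layer BN networks through a margin defined near initialization, using whole-dataset statistics. Its main obstacle is the reciprocal normalization factor in the gradient, which it controls by confining the normalized weights to a small ball. It closes by asking whether BN has consequences for feature learning, and whether its approach extends to more layers.

We answer both questions for three-layer networks with a wide first layer, and the reciprocal normalization factor is what makes this possible. A layer with a very large fan-in receives an enormous first update, which overwrites its initial weights with gradients. BN rescales the resulting features to unit variance. The normalization factor is now enormous too, and it divides all later gradients, so the features stay in place while the output layer fits them. Many feature learning theorems prescribe these stages by hand. Here they are carried out by unmodified SGD.

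### 1.1 CONTRIBUTIONS

Throughout, the first hidden layer and the minibatches are polynomially large compared with the second hidden layer. The second layer's BN shifts are initialized at random, and testing uses population statistics.

1. **Section 1.4: A margin for learned features.** We define a margin $\gamma$ for the features produced by one step. On datasets with $k$ shells of alternating labels, we show $\gamma=\Omega(1/k^2)$. For shells of a hidden quadratic form, $k$ may be proportional to $d$ if the middle layer starts at or near zero. For radial shells, $k$ may be a small power of $d$, and the standard initialization scale is allowed.

2. **Section 2: Guarantees and separations.**

   (a) **Test error.** Under the margin assumption, Theorem 2.1 gives average test error $O(1/(\gamma^2t))$ for bounded features. It holds at any sufficiently small width-independent learning rate. No layer is frozen or reinitialized.

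   (b) **Two-layer networks and kernels.** On the hidden shells with $k=\Theta(d)$, small logistic risk requires norm $e^{\Omega(d)}$ from two-layer networks of any width and from any fixed kernel (Theorem 2.2). Thus ordinary end-to-end SGD realizes an exponential depth separation in polynomial time.

   (c) **The role of BN.** Theorem 2.3 removes BN on the hidden shells, keeping the widths, the batch size and a zero middle initialization. At every learning rate, the predicted probabilities stay near chance for a number of steps inversely proportional to the magnitude of the hidden feature. The step count with BN does not depend on this magnitude. At the learning rates of Theorem 2.1, the unnormalized network dies permanently after two steps.

### 1.2 RELATED WORK

**Training with normalization.** Convergence results include Kohler et al. (2019), Cai et al. (2019) and Dukler et al. (2020). Arora et al. (2019) show that the growth of normalized weights tunes their effective learning rate. Closest to our mechanism, Mehmeti-Göpel & Wand (2024) show in a model of weight norms that one large step can turn the fastest layer into the slowest. They study this as an obstacle to training. We identify the features left by such a step and prove that they generalize.

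**One-step feature learning.** A large gradient step followed by training of the output layer is analyzed by Daniely & Malach (2020), Ba et al. (2022), Damian et al. (2022) and Shi et al. (2023). Our closest predecessor is Nichani, Damian & Lee (2023). They identify the kernel-smoothed label as the feature learned by a three-layer network, and obtain a superpolynomial depth separation with a quadratic feature. We take both ideas from them. Their algorithm freezes the first layer, takes one step on the middle layer with a separately tuned rate, resamples the biases, and then trains only the output layer.

**Depth separation.** Approximation separations include Eldan & Shamir (2016), Daniely (2017) and Bortolotto et al. (2026). Algorithmic separations have used tailored architectures (Safran & Lee, 2022; Ren et al., 2023) or layerwise training (Nichani et al., 2023; Ren et al., 2026). Allen-Zhu & Li (2023) train layers jointly, with quadratic activations and a modified objective. A recent preprint (arXiv:2612.26136) separates ordinary SGD from fixed features. We know of no published exponential separation from two-layer networks attained by constant-step minibatch SGD on a fully connected BN ReLU network.

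**Large learning rates and margins.** In the standard parameterization, stable wide unnormalized networks behave as kernels (Yang & Hu, 2021), although features can move if the logits are allowed to diverge (Haas et al., 2025). Our treatment of the output layer uses the perceptron argument and the online-to-test conversion of Ji & Telgarsky (2020) and [TEG].

### 1.3 NOTATION

**Problem setting.** Examples $(x,y)$ come from a distribution $D$ with $y\in\{\pm1\}$, $x\in\mathbb R^d$, $d\ge2$ and $\|x\|\le2\sqrt d$. Sup norms are taken over the support. The letters $C$ and $c$ denote large and small absolute constants, which may change between uses.

For a probability measure $P$, write $P[g]$ for the mean of $g$. Fix $\epsilon\in(0,1]$ and set
$$N_P(g)=\sqrt{\operatorname{Var}_P(g)+\epsilon},\qquad \mathrm{BN}_P(g)=\frac{g-P[g]}{N_P(g)}.$$
Let $\operatorname{sd}(g)$ be the standard deviation under $D$, and let $\operatorname{std}(g)=(g-D[g])/\operatorname{sd}(g)$.

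**Architecture and initialization.** With $\sigma$ the ReLU, $i\in[M]$ and $j\in[m]$, the network with statistics $P$ is
$$h_i=\sigma\big(c_i'\,\mathrm{BN}_P(\langle v_i,\cdot\rangle)\big),\qquad z_j=\sum_iW_{ji}h_i,\qquad \hat z_j=\mathrm{BN}_P(z_j),$$
$$g_j=\sigma(c_j\hat z_j+b_j),\qquad f=\sum_ja_jg_j .$$
The gains $c_i'$ and $c_j$ start at $1$. The other parameters are drawn independently:
$$v_i\sim\mathrm{Unif}(\mathbb S^{d-1}),\quad W_{ji}\sim\mathcal N(0,\alpha^2/M),\quad b_j\sim\mathrm{Unif}[0,R],\quad a_j=\varsigma_j/\sqrt m .$$
Here the $\varsigma_j$ are fair signs, $R\ge2$ and $\alpha\in[0,1]$. The standard scale is $\alpha=1$.

**Stochastic gradient descent.** Let $\ell(p)=\ln(1+e^{-p})$. At step $s=0,1,\dots$, let $P_s$ be the empirical measure of $n$ fresh examples. Every parameter takes a gradient step of size $\eta$ on $P_s[\ell(yf)]$, where $f$ uses the statistics $P_s$ and $\sigma'(0)=0$.

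Write $N_j=N_P(z_j)$ and $\omega_i=(v_i,c_i')$, and define
$$r=\frac{y}{1+e^{yf}}=\frac{1+y}2-\frac1{1+e^{-f}},\qquad o_j=\mathbf 1[c_j\hat z_j+b_j>0],$$
$$\xi_j=ro_j-P[ro_j]-\hat z_j\,P[ro_j\hat z_j].$$
Since $P[\hat z_j]=0$ and $P[\hat z_j^2]\le1$, we have $P[\xi_j^2]\le1$. With $P=P_s$, the updates are
$$\Delta a_j=\eta P[rg_j],\qquad \Delta b_j=\eta a_jP[ro_j],\qquad \Delta c_j=\eta a_jP[ro_j\hat z_j],$$
$$\Delta W_{ji}=\frac{\eta a_jc_j}{N_j}P[\xi_jh_i],\qquad \Delta\omega_i=\eta\sum_j\frac{a_jc_jW_{ji}}{N_j}P[\xi_j\,\partial_{\omega_i}h_i].\tag{1}$$
The derivative $\partial_{\omega_i}h_i$ includes the dependence of the batch statistics on $v_i$.

**Test error.** Let $f_s$ be the network after $s$ steps, with statistics $D$. Define
$$\mathcal R(f)=D[\ell(yf)],\qquad \mathcal E(f)=D\big[1/(1+e^{yf})\big].$$
The soft error $\mathcal E$ is the error of a label sampled from the predicted probabilities. It satisfies $\Pr(yf\le0)\le2\mathcal E(f)$.

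### 1.4 MARGIN FOR LEARNED FEATURES

By (1), the first step adds to $z_j$ a sum of $M$ terms, none of which shrinks with $M$. We define the margin using the population version of this sum. With all quantities evaluated at initialization and with statistics $D$, let
$$w_{ji}=D[\xi_jh_i],\qquad \phi_j=\frac{\varsigma_j}M\sum_iw_{ji}h_i,\qquad \psi_j=\operatorname{std}(\phi_j).$$

**Assumption 1.1** (definition of $\gamma$). *Let $\mu,\gamma\in(0,1]$. The initialization satisfies $\operatorname{sd}(\phi_j)\ge\mu$ and $\|\psi_j\|_\infty\le R$ for every $j$. Moreover, some $u\in\mathbb R^m$ with $\|u\|\le1$ satisfies*
$$y\sum_ju_j\,\sigma(\psi_j(x)+b_j)\ge\gamma\sqrt m\qquad\text{on the support of }D.$$

For small $\alpha$, this follows from a condition on the data alone. Let $K(x,x')=\mathbb E_{v_1}[h_1(x)h_1(x')]$ be the first-layer kernel at initialization, and put
$$\phi(x)=\mathbb E_{(x',y')\sim D}\big[(y'-D[y])\,K(x',x)\big].$$
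Say that $\psi$ *resolves the labels at scale* $\Delta\in(0,1]$ if $\|\psi\|_\infty\le R-\Delta$ and $|\psi(x)-\psi(x')|\ge\Delta$ for all oppositely labeled points of the support. The labels may alternate many times along $\psi$.

**Proposition 1.1.** *Let $\mu\in(0,1]$ and $\delta\in(0,\frac12]$. Suppose $\operatorname{sd}(\phi)\ge4\mu$ and $\operatorname{std}(\phi)$ resolves the labels at scale $\Delta$. Suppose*
$$m\ge\Big(\frac R{\Delta\delta}\Big)^C,\qquad \min(M,1/\alpha)\ge\Big(\frac{dm}{\epsilon\mu}\Big)^C,$$
*where $\alpha=0$ is allowed. Then Assumption 1.1 holds with $\gamma=c\Delta^2/R$, with probability at least $1-\delta$.*

We now compute the margin on two datasets.

**Definition 1.1** (Shell datasets). *Let $k\ge2$ be even and $d=2p$. For $l\in[k]$, let $I_l$ be the interval of length $1/k$ centered at $(2l-1-k)/k$. Draw $\tau$ uniformly from $\bigcup_lI_l$, and set $y=(-1)^l$ when $\tau\in I_l$. Independently, draw $\theta\in\mathbb S^{d-1}$ and $\theta_1,\theta_2\in\mathbb S^{p-1}$ uniformly.*

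- *Hidden shells: for an unknown orthogonal matrix $Q$ and a magnitude $\rho\in(0,d^{-1/2}]$,*
$$x=Q\big(\sqrt{p(1+\rho\tau)}\,\theta_1,\ \sqrt{p(1-\rho\tau)}\,\theta_2\big).$$
- *Radial shells: $x=\sqrt{d(1+\rho\tau)}\,\theta$, with $\rho=d^{-1/8}$.*

Both datasets have mean zero and identity covariance, so whitening the input does nothing. Hidden shells also have constant norm.

**Proposition 1.2.** *Let $R=2$, $d\ge C$, $\delta\in(0,\frac12]$ and $m\ge(k/\delta)^C$. In either case below, Assumption 1.1 holds with $\gamma=c/k^2$, with probability at least $1-\delta$.*

1. *Hidden shells, with $k\le cd$ and $\min(M,1/\alpha)\ge(dm/(\epsilon\rho))^C$. Here $\mu=c\rho^2/(kd)$.*
2. *Radial shells, with any $\alpha\in[0,1]$, $d\ge(m/\epsilon)^C$ and $M\ge d^C$. Here $\mu=d^{-1/3}$.*

## 2 FORMAL STATEMENTS AND PROOF SKETCHES

**Theorem 2.1** (Stochastic gradient descent). *Let $t\ge3$ and $\delta\in(0,\frac12]$. Suppose*
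$$0<\eta\le\frac{\gamma^3}{2000R^4},\qquad m\ge\max(\eta^{-2},\ln^2t),\qquad \min(M,n)\ge\Big(\frac{dmR}{\epsilon\mu\gamma\delta}\Big)^C .$$
*Outside an event of probability $\delta$, the following hold whenever the initialization satisfies Assumption 1.1.*

1. *The test error satisfies*
$$\frac1t\sum_{s=1}^t\mathcal E(f_s)\le\frac{900R^2}{\gamma^2t}+\frac{2\ln(2/\delta)}t,$$
*and $\mathcal R(f_s)\le8Rm\,\mathcal E(f_s)$ for $1\le s\le t$.*

2. *The features are learned in one step and then kept. For all $j$ and $1\le s\le t$, with either minibatch or population statistics,*
$$\|\hat z_j(s)-\psi_j\|_\infty\le\frac{\gamma}{100m}.$$

The proof, in Appendix B, has four steps.

1. After the first update, $z_j$ is close to $\kappa_j\phi_j$, where $\kappa_j$ has order $M$. The initial weights are negligible in comparison. Normalization removes $\kappa_j$, so $\eta$ need not be matched to the size of $\phi_j$.

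2. Now $N_j$ has order $M$, and by (1) each later update of $W_{ji}$ or $\omega_i$ has order $1/M$. The relative size of an update to $z_j$ has fallen from order $M$ to order $1/M$.

3. While the features retain their margin, a perceptron argument bounds $\sum_sP_s[|r|]$ by $O(R^2/\gamma^2)$. This same sum controls the total movement of all parameters, which closes an induction.

4. A martingale inequality converts this bound to test error.

We next show that shallower predictors cannot match this guarantee.

**Theorem 2.2** (Two-layer networks and kernels). *Let $d\ge C$ and $k\le d/4$.*

1. *On either shell dataset, let $f(x)=\sum_ja_j\sigma_j(\langle w_j,x\rangle+b_j)$ have any width and any $1$-Lipschitz activations $\sigma_j$. If $\mathcal R(f)\le0.15$, then*
$$\sum_j|a_j|\,\|w_j\|\ge\frac{(6\rho)^{-k/2}}{2\sqrt d}.$$

2. *Let $\Psi$ be a map into a separable Hilbert space with $\|\Psi(x)\|\le1$, chosen independently of $Q$. With probability at least $0.9$ over a Haar-distributed $Q$, every $w$ with $\mathcal R(\langle w,\Psi\rangle)\le0.15$ on the hidden shells satisfies*
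$$\|w\|\ge c\sqrt{\rho\tbinom dk}.$$

Part 1 covers the architecture of [TEG] however it is trained. With population statistics on these datasets, its left side is at most $\|a\|\|c\|$ in the notation of that paper.

For the last comparison, remove both BN layers and their gains:
$$f(x)=\sum_ja_j\,\sigma\Big(\sum_iW_{ji}\,\sigma(\langle v_i,x\rangle)+b_j\Big).\tag{2}$$

**Theorem 2.3** (Without normalization). *Initialize (2) as above with $\alpha=0$ and $R=2$, and train all parameters by SGD on the hidden shells. Let $d,m\ge C$ and $\min(M,n)\ge(dm/\rho)^C$. For every $\eta>0$, with probability at least $0.9$,*
$$\mathcal E(f_s)\ge0.48\qquad\text{for all }s\le\frac1{200\,\rho\,d^2\sqrt m}.$$
*If $\eta\ge d\sqrt m/M$, then on the same event $f_s=0$ on the support for all $s\ge2$.*

Combining these results gives the separations.

**Corollary 2.4.** *Fix $\epsilon\in(0,1]$ and $A\ge1$, and let $d$ be large and even. Take $R=2$, $\eta=c/k^6$, $m=\lceil k^C\rceil$, and let $M,n$ be sufficiently large polynomials in $d$. In both settings below, with probability at least $0.9$, SGD on the BN network produces an iterate with $\mathcal R\le0.1$ and $\mathcal E\le0.01$ within $k^{O(1)}$ steps. The exponents written $O(1)$ are absolute constants.*

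1. *Hidden shells, $\alpha=0$, $k=2\lfloor cd\rfloor$ and $\rho=d^{-A}$. Here two-layer networks and fixed kernels need norm $e^{\Omega(d)}$ in the sense of Theorem 2.2. At every learning rate, with probability at least $0.9$, network (2) needs $d^{A-O(1)}$ steps to reach $\mathcal E<0.48$.*
2. *Radial shells, $\alpha=1$ and $k=2\lfloor d^c\rfloor$. Here two-layer networks need norm $e^{d^{\Omega(1)}}$.*

*Proof.* Apply Proposition 1.2 and Theorem 2.1 with $\delta=1/20$ and $t=\lceil Cmk^4\rceil$. The lower bounds are Theorems 2.2 and 2.3. ∎

## 3 CONCLUSION AND OPEN PROBLEMS

With a sufficiently wide first layer and large batches, BN turns constant-step SGD into a procedure that extracts features, standardizes them, and then fits them.

**More than one round of feature learning.** For small $\alpha$, all units learn the same feature up to sign. Our margin therefore need not dominate the margin at initialization. Can different units be made to take their large steps at different times, and so respond to different residuals?

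**Equal widths and small batches.** The proof needs $M$ and $n$ to be much larger than $m$, and we have not optimized the exponents. It does not describe networks of equal widths or training with small batches.

## A NORMALIZATION AND CONCENTRATION

This section collects three elementary bounds and then controls the first minibatch.

**Lemma A.1.** *There is $H=(d/\epsilon)^C$ with the following property. Suppose $\|\omega\|,\|\omega'\|\le3$. Let $P,P'$ be measures on the ball of radius $2\sqrt d$ whose means and covariances differ by at most $\zeta$ in norm. Then on that ball the first-layer unit satisfies*
$$|h_{\omega,P}|\le H,\qquad\|\partial_\omega h_{\omega,P}\|\le H,\qquad|h_{\omega,P}-h_{\omega',P'}|\le H(\|\omega-\omega'\|+\zeta),$$
*and it is $H$-Lipschitz in $x$.*

*Proof.* The preactivation is $c'\langle v,x-\bar x\rangle(v^\top\Sigma v+\epsilon)^{-1/2}$, where $\bar x$ and $\Sigma$ are the mean and covariance. This function and its first derivatives are bounded by $(d/\epsilon)^C$ on the convex set where $\|\omega\|\le3$, $\|x\|,\|\bar x\|\le2\sqrt d$ and $0\preceq\Sigma\preceq4dI$. The ReLU is $1$-Lipschitz. ∎

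**Lemma A.2.** *If $\|g'-g\|_\infty\le\zeta\operatorname{sd}(g)$ with $\zeta\le\frac12$, then*
$$\|\operatorname{std}(g')-\operatorname{std}(g)\|_\infty\le2\zeta\,(2+\|\operatorname{std}(g)\|_\infty).$$

*Proof.* The centered functions differ by at most $2\zeta\operatorname{sd}(g)$. The standard deviations differ by at most $\zeta\operatorname{sd}(g)$, and in particular $\operatorname{sd}(g')\ge\operatorname{sd}(g)/2$. ∎

**Lemma A.3.** *Let $B\ge2$. Consider $M$ i.i.d. random functions that are bounded by $B$ and $B$-Lipschitz on a subset of the radius-$B$ ball in $\mathbb R^l$. If $M\ge(Bl/\delta)^C$, then with probability at least $1-\delta$ their average is uniformly within $M^{-1/4}$ of its mean.*

*Proof.* Apply Hoeffding's inequality on a net of mesh $M^{-1/4}/(4B)$. The logarithm of its size is $O(l\ln(BM))$, and each point fails with probability at most $2\exp(-c\sqrt M/B^2)$. ∎

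Let $K_M(x,x')=\frac1M\sum_ih_i(x)h_i(x')$ at initialization. Then $\phi_j(x)=\varsigma_jD[\xi_jK_M(\cdot,x)]$. Since $D[|\xi_j|]\le1$, Lemma A.3 shows that for $M\ge(d/(\epsilon\delta))^C$, with probability at least $1-\delta/4$,
$$\big|\phi_j(x)-\varsigma_jD[\xi_jK(\cdot,x)]\big|\le M^{-1/4}\qquad\text{for all }j,x.\tag{3}$$

**Lemma A.4.** *Let $\tilde w_{ji}=P_0[\xi_jh_i]$, computed at initialization with statistics $P_0$. Then $\mathbb E|\tilde w_{ji}-w_{ji}|\le(dmR/\epsilon)^Cn^{-c}$.*

*Proof.* For a quantity $q$ computed with statistics $D$, write $\tilde q$ for its version with statistics $P_0$. Note that $q$ is independent of the batch. Put $\|q\|_l=(\mathbb E\,P_0[|q|^l])^{1/l}$ and $B=dmR/\epsilon$. Call $q$ *stable* if, for each fixed $l\ge1$,
$$\|q\|_l+\|\tilde q\|_l\le B^{C_l},\qquad\|\tilde q-q\|_l\le B^{C_l}n^{-c_l}.$$
Given the first bounds, Hölder interpolation reduces the second to $l=1$.

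Stability is preserved by sums of at most $m$ terms and by products of two terms. It is preserved by maps whose Lipschitz constant and value at zero are at most $B^C$. It is also preserved by averaging, because
$$\mathbb E\big|P_0[\tilde q]-D[q]\big|\le\|\tilde q-q\|_1+\|q\|_2/\sqrt n .$$

Let $\zeta_0$ be the deviation of the input mean and covariance under $P_0$ from those under $D$, so that $\mathbb E\zeta_0\le d^C/\sqrt n$. By Lemma A.1, $|\tilde h_i-h_i|\le H\zeta_0$ for all $i$, so $h_i$ is stable.

Condition on the first layer and the batch. At each batch point, $z_j$, $\tilde z_j$ and $\tilde z_j-z_j$ are centered Gaussians with variances at most $H^2$, $H^2$ and $H^2\zeta_0^2$. Hence $z_j$ is stable, with no dependence on $M$. The closure rules now give stability of $1/N_j$, $\hat z_j$, $g_j$, $f$ and $r$.

The shift $b_j$ has density at most $1$ and is independent of both versions of $\hat z_j$. Hence $\|\tilde o_j-o_j\|_1$ is at most their $\|\cdot\|_1$ distance, and $o_j$ is stable. A fixed number of further operations gives $\xi_j$ and $w_{ji}$. ∎

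## B STOCHASTIC GRADIENT DESCENT

This section proves Theorem 2.1. Let $\Lambda=dmR/(\epsilon\mu\gamma\delta)$, and let $O_*(\cdot)$ hide factors $\Lambda^{O(1)}$. Put $\zeta=\min(M,n)^{-c}$, where $c\le1/4$ is at most the exponent in Lemma A.4. By taking the exponent in the theorem large, we can make $\zeta$ smaller than any fixed power of $1/\Lambda$.

**Concentration.** With probability at least $1-\delta/2$, all of the following hold.

- (E1) $|W_{ji}(0)|\le\zeta$ for all $i,j$.
- (E2) The factors $N_j(0)$ of the first batch lie between $\sqrt\epsilon$ and $O_*(1)$.
- (E3) $\frac1M\sum_i|\tilde w_{ji}-w_{ji}|=O_*(\zeta)$ for all $j$.
- (E4) For all $s\le t$, the mean and covariance of $x$, and the mean and variance of every $\phi_j$, differ between $P_s$ and $D$ by $O_*(\zeta)$.

Event (E1) is a Gaussian tail bound, since $\zeta\ge M^{-1/4}$. Events (E2) and (E3) follow from Markov's inequality, using $\mathbb E\,P_0[z_j^2]\le H^2$ and Lemma A.4. For (E4), condition on the initialization and use Hoeffding's inequality with $|\phi_j|\le H^2$ and $\ln t\le m$.

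Assume these events and Assumption 1.1.

**The first step.** Define
$$\kappa_j=\frac{\eta M}{\sqrt m\,N_j(0)},\qquad U_{ji}(s)=\frac{M\,W_{ji}(s)}{\kappa_j},$$
so that $z_j/\kappa_j=\frac1M\sum_iU_{ji}h_i$. Since $\eta\ge m^{-1/2}$, (E2) gives $M/\kappa_j=O_*(1)$. By (1) and (E1),
$$U_{ji}(1)=\varsigma_j\tilde w_{ji}+O_*(\zeta),\qquad\|\omega_i(1)-\omega_i(0)\|=O_*(\zeta).\tag{4}$$
Here $|\tilde w_{ji}|\le H$. Since $P_0[|\hat z_j|]\le1$, this step also satisfies $|\Delta a_j|\le2R\eta$ and $|\Delta b_j|,|\Delta c_j|\le\eta/\sqrt m\le\eta^2$.

**The induction.** Let $G_s=P_s[|r|]$ be the soft training error at step $s$, and put
$$S_T=1+\sum_{1\le s<T}G_s,\qquad\bar S=225R^2/\gamma^2 .$$
We prove the following for $1\le s\le t+1$.

- (I1) $|U_{ji}(s)-\varsigma_j\tilde w_{ji}|\le\sqrt\zeta$ and $\|\omega_i(s)-\omega_i(0)\|\le\sqrt\zeta$.
- (I2) $|b_j(s)-b_j(0)|$ and $|c_j(s)-1|$ are at most $\gamma/(8R)$.
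- (I3) $S_s\le\bar S$ and $|a_j(s)|\le4R\eta\bar S$.

Note that $4R\eta\bar S\le1$. The bounds for the first step establish the case $s=1$. Suppose (I1)–(I3) hold for $1\le s<T$, where $T\le t+1$.

*The features at time $s<T$.* Take either $P=P_s$ or $P=D$. Lemma A.1, (I1), (E3) and (E4) give
$$\|z_j/\kappa_j-\phi_j\|_\infty=O_*(\sqrt\zeta).$$
Using (E4) again, together with $\sqrt\epsilon/\kappa_j=O_*(1/M)$, we obtain
$$N_j/\kappa_j=\operatorname{sd}(\phi_j)+O_*(\sqrt\zeta)\ge\frac\mu2,\qquad\|\hat z_j-\psi_j\|_\infty=O_*(\sqrt\zeta)\le\frac\gamma{100m}.\tag{5}$$
In particular $|\hat z_j|\le2R$. With (I2), this gives $|g_j-\sigma(\psi_j+b_j(0))|\le\gamma/2$. Therefore, on the support,
$$|g_j|\le3R,\qquad y\langle u,g\rangle\ge\gamma\sqrt m/2.\tag{6}$$

*The perceptron argument.* Let $L=\eta\sqrt m\ge1$, so that $\|a(1)\|\le3RL$. Since $r=y|r|$, (1) and (6) give
$$\langle u,a(T)-a(1)\rangle\ge\tfrac12\gamma L\,(S_T-1).\tag{7}$$
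For every real $p$,
$$\frac p{1+e^p}\le\ln t\,\Big(\frac1{1+e^p}+\frac1t\Big).$$
This is immediate for $p\le\ln t$, and otherwise follows because $pe^{-p}$ decreases on $[1,\infty)$. Expanding the square and using $\langle a,g\rangle=f$,
$$\|a(s+1)\|^2\le\|a(s)\|^2+2\eta\ln t\,(G_s+1/t)+9R^2L^2G_s .$$
Since $\eta\ln t\le L\le L^2$, summing gives $\|a(T)\|^2\le11R^2L^2S_T$. With (7), this yields $\frac\gamma2(S_T-1)\le7R\sqrt{S_T}$. Hence $S_T\le15(R/\gamma)\sqrt{S_T}$, that is, $S_T\le\bar S$.

*Closing the induction.* By (6), $|\Delta a_j|\le3R\eta G_s$ for $1\le s<T$. Thus
$$|a_j(T)|\le m^{-1/2}+3R\eta S_T\le4R\eta\bar S,$$
which proves (I3).

Next, $|\Delta b_j|,|\Delta c_j|\le2R\eta|a_j|G_s$. Including the first step, the total movement of either parameter is at most $8R^2\eta^2\bar S^2\le\gamma/(8R)$. This proves (I2).

Finally, $P_s[|\xi_j|]\le4RG_s$. By (5),
$$\frac M{\kappa_jN_j}\le\frac{2M}{\kappa_j^2\mu}=O_*(1/M),\qquad\frac{|W_{ji}|}{N_j}\le\frac{2(H+1)}{M\mu}=O_*(1/M).$$
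So (1) shows that $|\Delta U_{ji}|$ and $\|\Delta\omega_i\|$ are $O_*(G_s/M)$. Summing and adding (4) gives a total of $O_*(\zeta)\le\sqrt\zeta$. This proves (I1) and completes the induction. Part 2 of the theorem is (5).

**Test error.** By (5), (I2) and (I3), the outputs with statistics $P_s$ and $D$ differ by at most $0.04$. The logarithm of $1/(1+e^p)$ is $1$-Lipschitz, so
$$Y_s:=P_s\big[1/(1+e^{yf_s})\big]\le2G_s .$$

Regardless of the events above, $Y_s\in[0,1]$ has conditional mean $\mathcal E(f_s)$ given the past. Since $e^{-Y}\le1-Y/2$ on $[0,1]$, the process $\exp\sum_s(\mathcal E(f_s)/2-Y_s)$ is a supermartingale. Outside a further event of probability $\delta/2$,
$$\sum_{s=1}^t\mathcal E(f_s)\le2\sum_{s=1}^tY_s+2\ln(2/\delta)\le4\bar S+2\ln(2/\delta).$$
The bound on $\mathcal R$ follows from $|f_s|\le3Rm$ and $\ell(p)\le2(1+|p|)/(1+e^p)$. ∎

## C COMPUTATION OF THE MARGIN

We first show that random thresholds of a resolving feature have a margin.

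**Lemma C.1.** *Let a deterministic $\psi$ resolve the labels at scale $\Delta$, and let $m\ge(R/(\Delta\delta))^C$. Put $\gamma=c\Delta^2/R$. With probability at least $1-\delta/4$, the condition $\max_j\|\psi_j-\varsigma_j\psi\|_\infty\le\gamma$ implies both $\max_j\|\psi_j\|_\infty\le R$ and the margin inequality of Assumption 1.1.*

*Proof.* Take the function equal to $\pm1$ on the $\Delta/4$-neighborhoods of the images of the two classes, and zero elsewhere. Mollify it at scale $\Delta/8$. This gives $F$ supported in $(-R,R)$, with $F(\psi(x))=y$ and $|F^{(l)}|\le C\Delta^{-l}$ for $l\le2$. For $|p|<R$,
$$F(p)=\int_0^R\big[F''(-b)\,\sigma(b+p)+F''(b)\,\sigma(b-p)\big]\,db-F(0)-F'(0)p .$$
Indeed, both sides have the same second derivative, and the same value and slope at zero.

For $|p|\le R-\Delta$ and $b\in[R-\Delta,R]$,
$$F(0)+F'(0)p=\sum_\pm\Big(\frac{F(0)}{2b}\pm\frac{F'(0)}2\Big)\sigma(b\pm p).$$
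Average this identity over $b$ and substitute it above. For $|p|\le R-\Delta$ we obtain
$$F(p)=\mathbb E\big[w(\varsigma_1,b_1)\,\sigma(b_1+\varsigma_1p)\big]$$
for a function $w$ with $|w|\le\bar w:=CR/\Delta^2$.

By Lemma A.3, the corresponding average over $j\in[m]$ is uniformly within $1/4$ of $F$. Take $\gamma=1/(4\bar w)\le\Delta$. Replacing $\varsigma_j\psi$ by $\psi_j$ changes the average by at most $1/4$. Hence $u_j=w(\varsigma_j,b_j)/(\bar w\sqrt m)$ has margin at least $1/(2\bar w)\ge\gamma$. Also $\|\psi_j\|_\infty\le R-\Delta+\gamma\le R$. ∎

*Proof of Proposition 1.1.* At initialization, $\mathbb E\,D[|\hat z_j|]\le\alpha H/\sqrt\epsilon$. Averaging over $b_j$ gives the same bound for $\mathbb E\,D[1-o_j]$. Moreover, $f$ differs from the constant $\sum_ja_jb_j$ by at most $m^{-1/2}\sum_j|\hat z_j|$.

When $f$ is constant, $r$ equals $y/2$ plus a constant, and the centering in $\xi_j$ removes that constant. The last term of $\xi_j$ is at most $|\hat z_j|$ in absolute value. Therefore
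$$\mathbb E\,D\big[\,|\xi_j-(y-D[y])/2|\,\big]\le C\alpha H\sqrt{m/\epsilon}.$$
Now use $|K|\le H^2$, Markov's inequality and (3). With probability at least $1-\delta/2$,
$$\max_j\|\phi_j-\varsigma_j\phi/2\|_\infty\le\alpha\,(dm/(\epsilon\delta))^{O(1)}+M^{-1/4}.$$
The hypotheses make this at most $\mu\gamma/(4R)$. So $\operatorname{sd}(\phi_j)\ge\mu$, and Lemmas A.2 and C.1 finish the proof. ∎

For the shell datasets, direct computation gives
$$D[\tau]=D[y]=0,\qquad D[y\tau]=\frac1k,\qquad\operatorname{Var}(\tau)=\frac13-\frac1{4k^2},\qquad\|\operatorname{std}(\tau)\|_\infty\le\sqrt3 .$$
The inputs are centered and isotropic, so initially $h_i=\sigma(\langle v_i,x\rangle)/\sqrt{1+\epsilon}$. The arc-cosine formula (Cho & Saul, 2009) gives
$$(1+\epsilon)K(x,x')=\frac{\|x\|\|x'\|}d\,J\Big(\frac{\langle x,x'\rangle}{\|x\|\|x'\|}\Big),$$
$$J(u)=\frac{\sqrt{1-u^2}+(\pi-\arccos u)\,u}{2\pi}=\frac1{2\pi}+\frac u4+\frac{u^2}{4\pi}+\sum_{l\ge2}J_lu^{2l}.$$
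Here $0\le J_l\le1$ and $0\le J'\le1/2$.

*Proof of Proposition 1.2, part 1.* Write $\beta=\rho\tau$ and $\beta'=\rho\tau'$. Given $x$ and $\tau'$, the cosine between $x$ and $x'$ is distributed as
$$Z=\tfrac12\sqrt{(1+\beta)(1+\beta')}\,X_1+\tfrac12\sqrt{(1-\beta)(1-\beta')}\,X_2,$$
where $X_1,X_2$ are first coordinates of independent uniform points on $\mathbb S^{p-1}$. Thus $\mathbb EZ=0$ and $\mathbb EZ^2=(1+\beta\beta')/d$.

The moment $\mathbb EZ^{2l}$ is a nonnegative combination of products $e(\beta)e(\beta')$, where $e(\beta)=(1+\beta)^i(1-\beta)^{l-i}$. For $|\beta|\le1/2$ we have $|e'|\le2le$. The two coefficients in $Z$ sum to at most $1$, so convexity gives
$$|\partial_\beta\partial_{\beta'}\mathbb EZ^{2l}|\le4l^2\,\mathbb EZ^{2l}\le4l^2\,\mathbb EX_1^{2l}.$$
Furthermore, $\sum_{l\ge2}l^2\mathbb EX_1^{2l}\le4\,\mathbb E[X_1^4/(1-X_1^2)^3]=O(d^{-2})$. Hence
$$\partial_\beta\partial_{\beta'}\mathbb EJ(Z)=\frac{1+O(1/d)}{4\pi d}.$$
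Integrate in $\beta'$ from zero, multiply by $y'$, and average using $D[y]=0$. This shows that $\phi$ is a function of $\tau$ with
$$(1+\epsilon)\frac{d\phi}{d\tau}=\frac{\rho^2}{4\pi d}\Big(\frac1k+O\Big(\frac1d\Big)\Big).$$

For $k\le cd$, this derivative is within one percent of a positive constant on $[-1,1]$. So $\operatorname{sd}(\phi)\ge c\rho^2/(kd)$, and $\operatorname{std}(\phi)$ separates opposite labels by at least $1/k$. Lemma A.2 gives $\|\operatorname{std}(\phi)\|_\infty\le1.9$. Proposition 1.1 now applies with $\Delta=1/(10k)$. ∎

*Proof of Proposition 1.2, part 2.* Let $\lambda=\sqrt{1+\rho\tau}$ and $\chi=\operatorname{std}(\lambda)$. Then $\operatorname{sd}(\lambda)\ge\rho/5$, and Lemma A.2 gives $\chi=\operatorname{std}(\tau)+O(\rho)$. The hypotheses imply $\rho\le c/k$. So $D[y\chi]\ge1/k$, and $\chi$ resolves the labels at scale $1/(10k)$.

We first show that every $\xi_j$ correlates with $\chi$. A superscript $\circ$ denotes evaluation of the same initial network at $\sqrt d\,\theta$. By homogeneity $z_j=\lambda z_j^\circ$, and $\mathbb E\,D[(z_j^\circ)^2]\le1$. Hence
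$$\mathbb E\,D[|\hat z_j-\hat z_j^\circ|]\le\rho/\sqrt\epsilon .$$
Averaging over $b_j$ gives the same bound for $\mathbb E\,D[|o_j-o_j^\circ|]$. Also $\mathbb E\,D[|f-f^\circ|]\le\rho\sqrt{m/\epsilon}$. With probability at least $1-\delta/4$, all these averages are at most $\zeta:=12m\rho/(\delta\sqrt\epsilon)$.

Functions of $\theta$ are independent of $(y,\chi)$, and $D[\chi]=0$. The second formula for $r$ in Section 1.3 therefore gives
$$D[\xi_j\chi]=D[ro_j\chi]-D[\hat z_j\chi]\,D[ro_j\hat z_j]=\tfrac12D[y\chi]\,D[o_j]+O(\zeta).$$
Cantelli's inequality gives $D[o_j]\ge b_j^2/(1+b_j^2)$. With probability at least $1-\delta/4$, every $b_j$ is at least $\delta/(2m)$. Since $d\ge(m/\epsilon)^C$, it follows that
$$D[\xi_j\chi]\ge\frac{c\,\delta^2}{km^2}\qquad\text{for all }j .$$

Next, $|J(u)-1/(2\pi)|\le|u|/2$ and $\mathbb E_{\theta'}\langle\theta,\theta'\rangle^2=1/d$. Use (3), Cauchy–Schwarz, $D[\xi_j^2]\le1$ and $D[\xi_j]=0$. Uniformly in $x$,
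$$(1+\epsilon)\,\varsigma_j\phi_j(x)=\frac{\operatorname{sd}(\lambda)\,D[\xi_j\chi]}{2\pi}\,\lambda(x)+O(d^{-1/2}).$$
The main term has standard deviation at least $c\,d^{-1/4}\delta^2/(km^2)\ge4d^{-1/3}$. Hence $\operatorname{sd}(\phi_j)\ge d^{-1/3}$, and Lemma A.2 gives $\|\psi_j-\varsigma_j\chi\|_\infty=O(d^{-1/6})$. This is small enough for Lemma C.1, which completes the proof. ∎

## D LOWER BOUNDS FOR TWO-LAYER NETWORKS AND KERNELS

This section proves Theorem 2.2. We use the standard method of exhibiting a dual witness, here a high-order finite difference across the shells.

Let $q=k/2$. For $\tau\in[-1,1]$, let $\bar f(\tau)$ be the average of $f$ over the angular variables in Definition 1.1. Define
$$\nu(f)=\frac1q\sum_{l=1}^q\ \mathbb E_{\tau\sim\mathrm{Unif}(I_l)}\ 2^{-q}\sum_{i=0}^q\binom qi(-1)^{l+i}\,\bar f(\tau+2i/k).$$
Each shell enters with the sign of its label and with weight at most $2/k$, and the weights sum to $1$. So $\nu(f)=D[\varpi yf]$ for some $0\le\varpi\le2$ with $D[\varpi]=1$. Jensen's inequality gives $\mathcal R(f)\ge\ell(\nu(f))/2$. Since $\ell(1)>0.3$,
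$$\mathcal R(f)\le0.15\quad\Longrightarrow\quad\nu(f)\ge1.\tag{8}$$
The inner sum is a $q$-th finite difference with step $1/q$, so
$$|\nu(f)|\le(2q)^{-q}\sup_{|\tau|\le1}|\bar f^{(q)}(\tau)|.\tag{9}$$

**Two-layer networks.** Consider the probability densities
$$B_{s,l}(u)\propto e^{su}(1-e^u)_+^{\,l}.$$
The normalizing constants are beta integrals, and for $l>0$ differentiation gives
$$B_{s,l}'=s\,(B_{s,l}-B_{s+1,l-1}).$$
By induction, $\|B_{1/2,l}^{(i)}\|_1\le(2q)^i$ whenever $i\le q<l$.

If $X$ is a coordinate of a uniform point on $\mathbb S^{d'-1}$, then $\ln X^2$ has density $B=B_{1/2,(d'-3)/2}$. For $d'\in\{p,d\}$ we have $q<(d'-3)/2$. The variable $\ln((1+\beta)X^2)$ has density $B(u-\ln(1+\beta))$. Its $i$-th derivative in $\beta$ is a translate of
$$(1+\beta)^{-i}\prod_{j=0}^{i-1}(-\partial_u-j)\,B .$$
For $|\beta|\le1/2$ and $i\le q$, this has $L^1$ norm at most $(6q)^i$. The same holds with $1-\beta$ in place of $1+\beta$. By the Leibniz rule, the $q$-th derivative of the joint density of two such independent variables has $L^1$ norm at most $(12q)^q$.

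On the hidden shells, $\langle w,x\rangle$ is a fixed function of $\ln((1+\beta)X_1^2)$, $\ln((1-\beta)X_2^2)$ and two independent fair signs, where $\beta=\rho\tau$. On the radial shells, one such variable suffices. The function $\sigma_j(\langle w_j,x\rangle+b_j)-\sigma_j(b_j)$ is bounded by $2\sqrt d\,\|w_j\|$. The $q$-th derivative in $\tau$ of its angular average is therefore at most $2\sqrt d\,\|w_j\|(12q\rho)^q$. By (9),
$$|\nu(f)|\le2\sqrt d\,(6\rho)^q\sum_j|a_j|\,\|w_j\|.$$
Together with (8), this proves part 1.

**Kernels.** Let $\mathcal U$ be the uniform measure on the sphere of radius $\sqrt d$. Put $\beta(x)=x^\top Q\operatorname{diag}(I,-I)Q^\top x/d$. Under $\mathcal U$, the density of $\beta$ is proportional to $(1-\beta^2)^{p/2-1}$, and it is at least $c$ on $|\beta|\le d^{-1/2}$. Given $\beta$, the law of $x$ is the same under $\mathcal U$ and $D$. Hence $\nu$ has a density $\nu_Q$ with respect to $\mathcal U$, and
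$$\|\nu_Q\|_2^2\le\|\nu_Q\|_\infty\|\nu_Q\|_1\le C/\rho .$$

If $F$ is a polynomial of degree less than $k$, then $\bar F$ is a polynomial in $\tau$ of degree less than $q$, so $\nu(F)=0$. Thus $\nu_Q$ has only spherical harmonics of degree at least $k$. Each such harmonic space has dimension at least $\binom dk$, because the dimensions increase with the degree and multilinear monomials are harmonic.

These spaces are irreducible and pairwise inequivalent under the orthogonal group. For any fixed $F\in L^2(\mathcal U)$, Schur orthogonality gives
$$\mathbb E_Q\,\nu(F)^2\le\frac{C\,\|F\|_2^2}{\rho\binom dk}.$$
Summing over the coordinates of $\Psi$ gives $\mathbb E_Q\|\nu(\Psi)\|^2\le C/(\rho\binom dk)$. By (8), small risk requires $\|w\|\,\|\nu(\Psi)\|\ge1$. Markov's inequality proves part 2. ∎

## E TRAINING WITHOUT NORMALIZATION

This section proves Theorem 2.3. Here $h_i=\sigma(\langle v_i,x\rangle)$ and $z_j=\sum_iW_{ji}h_i$. Recall that $\|x\|=\sqrt d$.

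**Case 1: $\eta<d\sqrt m/M$.** Consider times $s\le1/\rho$. As long as $|a_j|\le2/\sqrt m$, $\|v_i\|\le2$ and $|b_j|\le3$, we have
$$|W_{ji}|\le4s\eta\sqrt{d/m}\le\frac{4sd^{3/2}}M,\qquad|z_j|\le8sd^2 .$$
Each increment of $a_j$, $b_j$ or $v_i$ is then at most $(dm/\rho)^{O(1)}/M$. By induction, the three bounds hold throughout.

It follows that $f_s$ is $16sd^{3/2}\sqrt m$-Lipschitz. Let $x^\circ$ be obtained from $x$ by setting $\tau=0$, so that $\|x-x^\circ\|\le\rho\sqrt d$. In the stated range of $s$,
$$|f_s(x)-f_s(x^\circ)|\le0.08 .$$
The point $x^\circ$ is independent of the balanced label, so $f_s(x^\circ)$ has soft error $1/2$. Since $1/(1+e^p)$ is $\frac14$-Lipschitz, $\mathcal E(f_s)\ge0.48$.

**Case 2: $\eta\ge d\sqrt m/M$.** Here $o(1)$ denotes a quantity that vanishes as $\min(d,m)\to\infty$, uniformly in $\eta$. Parameters without a time index are initial values.

Put $\bar h=(2\pi)^{-1/2}$. Couple $x$ with a standard Gaussian vector having the same angular variables $\theta_1,\theta_2$. This shows, uniformly over unit $v$ and over $\tau$, that
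$$\mathbb E[\sigma(\langle v,x\rangle)\mid\tau]=\bar h+O(d^{-1/2}).\tag{10}$$
With probability $1-o(1)$, two further facts hold.

- The averages of $y$, $x\mathbf 1[\langle v,x\rangle>0]$ and $yx\mathbf 1[\langle v,x\rangle>0]$ under $P_0$ and $P_1$ are within $1/d$ of their means, uniformly in $v$. This is uniform convergence for halfspaces.
- $\frac1M\sum_ih_i(x)\ge c$ on the support, by Lemma A.3.

*Step 0.* The initial output is the constant $\sum_ja_jb_j$, which converges in law to $\mathcal N(0,4/3)$. So $r=y/2+\bar r$ for a random constant $\bar r$ whose limiting law has a bounded density on $(-\frac12,\frac12)$. With probability at least $0.97$, we have $c\le|\bar r|\le\frac12-c$. The argument is unchanged if the signs of $a$ and $y$ are both reversed, so assume $\bar r>0$.

Let $w(v)=D[(y/2+\bar r)\sigma(\langle v,x\rangle)]$. By (10), $w(v)=\bar r\bar h+o(1)$. The step leaves the first layer unchanged and gives
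$$W_{ji}(1)=\eta a_j\big(w(v_i)+O(1/d)\big),\qquad b_j(1)=b_j+\eta a_j(\bar r+o(1)),$$
$$a_j(1)=a_j+\eta b_j(\bar r+o(1))\ge a_j .$$
Thus $z_j(1)$ has the sign of $a_j$ and magnitude at least $c\eta M/\sqrt m\ge cd$ on the whole support. Exactly the units with $a_j>0$ are active, and $f_1\ge cd$. In particular $\mathcal E(f_0)$ and $\mathcal E(f_1)$ are at least $0.48$. The next residual is $r=-\frac{1-y}2+O(e^{-cd})$.

*Step 1, middle layer.* Now $P_1[rh_i]=-\bar h/2+o(1)$. For an active unit, $a_j(1)\ge a_j$ gives
$$W_{ji}(2)\le\eta a_j\bar h\big(\bar r-\tfrac12+o(1)\big),\qquad b_j(2)\le b_j+\eta a_j\big(\bar r-\tfrac12+o(1)\big).$$
Inactive units do not change in this step. So for all $i$ and $j$,
$$W_{ji}(2)\le-c\eta/\sqrt m,\qquad b_j(2)\le2.\tag{11}$$

*Step 1, first layer.* It remains to show that the first layer still produces a large total activation. Put
$$\Gamma=\eta^2\sum_{j:\,a_j>0}a_j(1)\,a_j,\qquad V(v)=v-\Gamma\,w(v)\,D\Big[\tfrac{1-y}2\,x\,\mathbf 1[\langle v,x\rangle>0]\Big].$$
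The vector expectation has norm at most $1$ by isotropy. Hence $v_i(2)=V(v_i)+O(\Gamma/d)$.

By the law of large numbers, $\Gamma=(1+o(1))\,\eta^2(1+\eta\sqrt m\,\bar r)/2$ with probability $1-o(1)$. With (10), every unit $v$ then satisfies
$$\langle v,V(v)\rangle=1-(1+o(1))\,\Theta(\bar r),\qquad\Theta(\bar r)=\tfrac14\bar h^2\eta^2\,\bar r\,(1+\eta\sqrt m\,\bar r).$$
The ratio $\Theta(\bar r)/\bar r$ is nondecreasing. So for small $\zeta$, the values $\bar r\in(0,\frac12)$ with $|\Theta(\bar r)-1|\le\zeta$ form an interval of length $O(\zeta)$, whatever $\eta$ is. For a small absolute $\zeta$, this interval is avoided with probability at least $0.97$. Since $\Theta(\bar r)$ and $\Gamma$ are comparable, we then have $\|V(v)\|\ge c(1+\Gamma)$ for all unit $v$.

The map $V$ commutes with the group of orthogonal maps preserving the two hidden subspaces. The uniform law on the orbit of $x$ under this group is the conditional law given $\tau$. Averaging over the group and using (10), we get for every $x$ in the support
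$$\mathbb E_v\,\sigma(\langle V(v),x\rangle)=(\bar h+o(1))\,\mathbb E_v\|V(v)\|\ge c(1+\Gamma).$$
After division by $1+\Gamma$, the integrand is bounded and Lipschitz in $(x,\bar r,\Gamma/(1+\Gamma))$, with constants $O(\sqrt d)$. Lemma A.3 therefore transfers this bound to the average over the $v_i$, uniformly in all three parameters. The error $O(\Gamma/d)$ in $v_i(2)$ contributes only $O(\Gamma/\sqrt d)$. So $\frac1M\sum_ih_i(x)\ge c$ on the support at time $2$.

Combining this with (11) gives $z_j(2)+b_j(2)\le2-cd<0$ for every $j$, on the whole support. The output and all gradients vanish there from time $2$ onward, and the soft error is $1/2$. The total failure probability is at most $0.06+o(1)\le0.1$. ∎
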